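# Instance-Dependent Identification of Policies with Memory in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The instance-dependent cost of finding the best of a set of Markovian policies in a linear MDP is governed by a classical experiment design: choose a covariance matrix under which every policy's expected feature vector is short. We ask what governs this cost when the candidate policies may remember the past. One bit of memory can raise the sample complexity by a factor of the dimension $d$, and the cost can grow as $\sqrt d$ even when a single design dominates the covariance of every candidate. We identify the design value that replaces the classical one and give an algorithm, MEDEL, that attains it with arbitrary state spaces and no model class. This value is tight up to horizon factors for every finite feature set, in the worst case over how the episode continues. For Markovian policies it recovers the known complexity with a better dependence on the horizon. Finally, assuming that learning parity with noise is hard, no such guarantee is possible in time polynomial in the number of policies, in contrast to the Markovian case.

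## 1 Introduction

In PAC policy identification, a learner explores an unknown environment and must return a near-optimal member of a class $\Pi$ of candidate policies. For linear MDPs, Wagenmaker and Jamieson (2022) showed that the cost of this task is controlled by
$$\rho_h(\Pi)=\inf_\omega\max_{\pi\in\Pi}\|\phi_{\pi,h}\|^2_{\Lambda_{\omega,h}^{-1}}.$$
Here $\phi_{\pi,h}$ is the expected feature vector of $\pi$ at step $h$, and $\Lambda_{\omega,h}$ is the covariance of the exploration design $\omega$. Their algorithm, PEDEL, accepts any finite class of *Markovian* policies.

Candidates are often not Markovian. A treatment rule may consult a patient's record, a controller may be recurrent, and a candidate may itself be a learning algorithm. The quantity $\rho_h$ still makes sense for such policies, and their values are still linear in the vectors $\phi_{\pi,h}$. It is therefore natural to ask whether $\rho_h$ is still the right design value and, if not, what is.

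It is not. A Markovian policy cares only about the distribution of the next state. A policy with memory also cares about which feature produced that state. The best way to measure this depends on the transition kernel, which cannot be learned when the state space is large. We show that a learner can nevertheless do as well as one who is told the kernel, when both face their worst kernel.

### 1.1 Contributions

- We propose an algorithm, MEDEL, whose sample complexity for an arbitrary class of history-dependent policies scales as
$$H^2\cdot\sup_p\inf_\omega\max_{\pi\in\Pi}\frac{\sum_h\sum_j\max_{y\in Y_{\pi,h}}\|y\|^2_{\Lambda_{\omega,h}(p^h_j)^{-1}}}{\max\{\Delta_\pi,\epsilon\}^2}\cdot\log\frac{|\Pi|}{\delta}.$$
The vector $\phi_{\pi,h}$ becomes a convex body $Y_{\pi,h}$, and the covariance becomes a family of reweighted covariances.
- We prove a matching lower bound, up to $H$ factors, on the coefficient of $\log(1/\delta)/\epsilon^2$. Examples show that both changes to $\rho_h$ are necessary.
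- For Markovian classes we improve the $H^4$ in PEDEL's bound to $H^3$. In the worst case we obtain the optimal leading term $dH^3\log(|\Pi|/\delta)/\epsilon^2$, with or without memory.
- Under a standard cryptographic assumption, we show that polynomial-time learners need $\Omega(|\Pi|/H)$ episodes when policies have memory.

## 2 Related Work

**Instance-Dependent RL and Experiment Design.** PEDEL extends design-based elimination for linear bandits (Fiez et al., 2019), and we use the same outer loop. Wagenmaker and Pacchiano (2023) add offline data. In tabular MDPs, Al-Marjani et al. (2023) give lower bounds and Narang et al. (2024) sharpen the upper bound by estimating differences between policies. These works treat Markovian candidates, and their design criteria are functions of the covariance.

**Off-Policy Evaluation.** Duan and Wang (2020) show that $\|\phi_{\pi,h}\|_{\Lambda^{-1}}$ governs the evaluation of a Markovian policy; see also Amortila et al. (2026). We use their signed estimate of the transition kernel. Our final estimator is doubly robust (Jiang and Li, 2016), with weights chosen by a minimax problem in the spirit of Hirshberg and Wager (2021).

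**History-Dependent Policies.** Trajectory trees (Kearns et al., 1999) evaluate many such policies at a cost exponential in $H$. Zhang and Jiang (2025) obtain polynomial bounds, even under partial observability, but pay for the log-cardinality of a realizable model class. Uehara and Sun (2022) compete with history-dependent comparators offline, without evaluating them. The ratio (C.1) below is a relative of the model-based coverage coefficients in these last two works. To our knowledge, no earlier work determines the design complexity of policies with memory.

## 3 Preliminaries

**Markov Decision Processes.** An episode has $H$ steps and starts from a fixed state $s_1$. The state $s_h$ lies in an arbitrary measurable space $\mathcal S_h$, for $h\le H+1$. The action set $\mathcal A$ is finite, and its size does not enter our sample bounds. Rewards $r_h$ lie in $[0,1]$.

A history is $\tau_h=(s_1,a_1,\dots,s_h,a_h)$. A *policy* draws $a_h$ given $(\tau_{h-1},s_h)$, and it is *Markovian* if it uses only $s_h$. A *design* is a finite mixture of policies. We write $V^\pi=\mathbb E_\pi\sum_hr_h$.

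**PAC Policy Identification.** The learner is given a finite class $\Pi$ with $|\Pi|\ge2$, and $\epsilon,\delta\in(0,1/2)$. Let $\Delta_\pi=\max_{\pi'\in\Pi}V^{\pi'}-V^\pi$, and let $\Delta_{\min}$ be the second smallest gap, counted with multiplicity. A learner is $(\epsilon,\delta)$-PAC if, on every linear MDP with the given features, it returns $\hat\pi\in\Pi$ with $\Delta_{\hat\pi}\le\epsilon$ with probability at least $1-\delta$.

### 3.1 Linear MDPs

**Definition 3.1** (Jin et al., 2020). An MDP is *linear* if, for a known map $\phi$ into the unit ball of $\mathbb R^d$, unknown vector measures $\mu_h$ and unknown vectors $\theta_h$,
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad\mathbb E[r_h\mid s,a]=\langle\phi(s,a),\theta_h\rangle.$$

Write $\phi_h=\phi(s_h,a_h)$, $X_h=\phi(\mathcal S_h\times\mathcal A)$, $\phi_{\pi,h}=\mathbb E_\pi\phi_h$ and $\Lambda_{\omega,h}=\mathbb E_\omega\phi_h\phi_h^\top$. The vector $\mathbf 1_h=\mu_h(\mathcal S_{h+1})$ satisfies $\langle\mathbf 1_h,x\rangle=1$ on $X_h$. For singular $\Lambda$, we read $\|y\|^2_{\Lambda^{-1}}$ as $\sup_u\langle u,y\rangle^2/u^\top\Lambda u$, with $0/0=0$.

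We keep the explorability assumption of Wagenmaker and Jamieson (2022). The learner need not know $\lambda^\star$.

**Assumption 1.** $\lambda^\star:=\min_h\sup_\omega\lambda_{\min}(\Lambda_{\omega,h})>0$.

## 4 Near-Optimal Identification of Policies with Memory

**Definition 4.1** (Visitation body). Let $N_{\pi,h}(u)=|\mathbb E_\pi\langle u,\phi_h\rangle|$ if $\pi$ is Markovian, and $N_{\pi,h}(u)=\mathbb E_\pi|\langle u,\phi_h\rangle|$ otherwise. Set
$$Y_{\pi,h}=\{y:\langle u,y\rangle\le N_{\pi,h}(u)\text{ for all }u\}.$$

For a Markovian policy this is the segment $[-\phi_{\pi,h},\phi_{\pi,h}]$. Otherwise it is the zonoid of all vectors $\mathbb E_\pi[g\phi_h]$ with $|g|\le1$.

**Definition 4.2** (Design value). A *partition* of $X_h$ is a finite family $p=(p_j)$ of vectors with $\sum_jp_j=\mathbf 1_h$ and $\langle p_j,\cdot\rangle\ge0$ on $X_h$. It is *positive* if each $\langle p_j,\cdot\rangle$ is bounded away from zero on $X_h$. For positive $p$, let
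$$\Lambda_{\omega,h}(p_j)=\mathbb E_\omega\frac{\phi_h\phi_h^\top}{\langle p_j,\phi_h\rangle},\qquad\Gamma_h(\pi,\omega;p)=\sum_j\max_{y\in Y_{\pi,h}}\|y\|^2_{\Lambda_{\omega,h}(p_j)^{-1}}.$$
With suprema taken over positive partitions, define
$$\gamma_h(\Pi)=\sup_p\inf_\omega\max_{\pi\in\Pi}\Gamma_h(\pi,\omega;p),\qquad\gamma(\Pi)=\sup_{p^1,\dots,p^H}\inf_\omega\max_{\pi\in\Pi}\sum_h\Gamma_h(\pi,\omega;p^h).$$

A partition is a linear transition kernel with finitely many outcomes. Mixing $H$ designs uniformly shows that $\max_h\gamma_h\le\gamma\le H\sum_h\gamma_h$.

> **Algorithm 1: Memory-aware Experiment Design in Linear MDPs (MEDEL, informal)**
>
> 1. Find a well-conditioned design, and coarsely estimate the bodies $Y_{\pi,h}$.
> 2. Coarsely estimate how each next state affects each policy's value, and group next states accordingly.
> 3. In each of $T$ episodes, play a design and estimation weights that favor the policies whose estimates have been noisiest so far.
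> 4. Remove the remaining bias with a signed model fitted to $T$ further episodes.

Section 5 explains Step 3, and Appendix B gives the full algorithm.

### 4.1 Main Results

Below, $C$ is a universal constant and $C_1=\mathrm{poly}(d,H,1/\lambda^\star,\log(|\Pi|/\delta))$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, MEDEL estimates $V^\pi$ to within $\epsilon$ for every $\pi\in\Pi$, and the number of episodes it uses is at most*
$$C\,\frac{H^2\gamma(\Pi)}{\epsilon^2}\log\frac{|\Pi|}\delta+C_1.$$

**Corollary 1.** *Let $\iota=\lceil\log_2(H/\epsilon)\rceil$. With probability at least $1-\delta$, successive elimination using MEDEL returns an $\epsilon$-optimal member of $\Pi$, and the number of episodes it uses is at most*
$$C\iota H^2\sup_{p^1,\dots,p^H}\inf_\omega\max_{\pi\in\Pi}\frac{\sum_h\Gamma_h(\pi,\omega;p^h)}{\max\{\Delta_\pi,\Delta_{\min},\epsilon\}^2}\cdot\log\frac{\iota|\Pi|}\delta+\mathrm{poly}(\iota)\,C_1.$$

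The value $\gamma_h$ depends only on $X_h$ and on the distributions of $\phi_h$ under the candidates and the designs. The next result shows that no essentially smaller function of these objects is attainable for policies with memory.

**Theorem 2.** *Let $\mathcal M$ satisfy Assumption 1 with $d\ge2$. Fix a step $h$ with $X_h$ finite, a finite class $\Pi_0$ and a positive partition $p$. Let*
$$\gamma^\circ=\inf_\omega\max_{\pi\in\Pi_0}\Gamma_h(\pi,\omega;p),$$
*computed with $N_{\pi,h}(u)=\mathbb E_\pi|\langle u,\phi_h\rangle|$ for every $\pi$. There exist $\epsilon_0>0$ and*

- *a linear MDP $\mathcal M_0$ of horizon $h+1$, satisfying Assumption 1, with the features of $\mathcal M$ through step $h$ and its transitions before step $h$,*
- *a finite class $\Pi$ whose members follow members of $\Pi_0$ through step $h$, with $\gamma_{h+1}(\Pi)\le2$,*

*such that, for $\epsilon\le\epsilon_0$, any $(\epsilon,\delta)$-PAC learner that stops within $K$ episodes on $\mathcal M_0$ with probability at least $1/2$ has*
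$$K\ge\frac{\gamma^\circ}{256\,\epsilon^2}\log\frac1{16\delta}.$$

If $h$ and $p$ nearly maximize $\gamma^\circ$, then $\gamma(\Pi)=O(H^2\gamma^\circ)$ on $\mathcal M_0$. Theorems 1 and 2 then give the same coefficient of $\log(1/\delta)/\epsilon^2$, up to $H$ factors.

### 4.2 Covariances Do Not Capture the Cost of Memory

**Proposition 3.** *Let $\delta\le1/32$ and let $\epsilon$ be small enough. There are problems with $H=2$ of the following two kinds.*

1. *There are at most $4d$ policies, each remembering one bit, and $\rho_1,\rho_2\le2$. Every PAC learner needs $\Omega(d\log(1/\delta)/\epsilon^2)$ episodes.*
2. *One design $\omega$ satisfies $\Lambda_{\pi,h}\preceq2\Lambda_{\omega,h}$ for all $\pi\in\Pi$ and all $h$. Every PAC learner needs $\Omega(\sqrt d\log(1/\delta)/\epsilon^2)$ episodes.*

The first example shows that PEDEL's guarantee is unattainable for policies with memory. In the second, the trivial partition $p=(\mathbf 1_h)$ gives $\Gamma_h\le2$. Replacing vectors by bodies is therefore not enough, and the supremum over partitions is needed.

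### 4.3 Markovian Policies, Tabular MDPs and the Worst Case

**Proposition 4.** *For every positive partition $p$:*

1. *$1\le\Gamma_h(\pi,\omega;p)\le\min\{\mathbb E_\pi\|\phi_h\|^2_{\Lambda_{\omega,h}^{-1}},\,1+\chi^2\}$, where $\chi^2$ is the chi-square divergence of the law of $\phi_h$ under $\pi$ from its law under $\omega$.*
2. *If $\pi$ is Markovian, or the features are standard basis vectors, then $\Gamma_h(\pi,\omega;p)\le\|\phi_{\pi,h}\|^2_{\Lambda_{\omega,h}^{-1}}$, with equality for the trivial partition.*

*Moreover, $\gamma(\Pi)\le dH$.*

Thus $\gamma_h=\rho_h$ for Markovian classes, and for all classes in tabular MDPs. In these cases Corollary 1 gives the bound of Wagenmaker and Jamieson (2022, Theorem 1) with $H^3$ in place of $H^4$.

For every class, running MEDEL at accuracy $\epsilon/2$ identifies an $\epsilon$-optimal policy in $O(dH^3\log(|\Pi|/\delta)/\epsilon^2)+C_1$ episodes. The corresponding worst case of PEDEL scales as $dH^5$. Our leading term is optimal once $|\Pi|\ge(dH)^2$.

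**Proposition 5.** *Let $H$ be even, $m=(d-3)H/2\ge16$, $k\ge1$, $\epsilon\le H/16$ and $\delta\le1/10$. There is a class of $mk$ Markovian policies and a family of linear MDPs with $\lambda^\star\ge1/d$ such that, if a learner succeeds within $K$ episodes with probability $1-\delta$ on each of them, then $K=\Omega(dH^3\log(k/\delta)/\epsilon^2)$.*

### 4.4 Memory Is Computationally Expensive

PEDEL runs in time polynomial in $|\Pi|$, $|\mathcal A|$ and the other parameters. MEDEL does not, and this appears unavoidable.

The *learning parity with noise* (LPN) assumption (Blum et al., 1993) concerns samples $(a,\langle a,w\rangle+e)$, where $w\in\mathbb F_2^k$ is a uniform secret, $a$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$. It states that no $\mathrm{poly}(k)$-time algorithm distinguishes such samples from uniform ones with constant advantage.

**Theorem 6.** *Assume LPN and fix an integer $c\ge1$. There is a family of problems with $d,H,1/\lambda^\star=O(k)$, $|\Pi|=k^c$, $|\mathcal A|=k^c+2k$, and policies computable in time $\mathrm{poly}(k)$, on which no $\mathrm{poly}(k)$-time learner returns a $1/4$-optimal policy within $|\Pi|/(4H)$ episodes with probability $2/3$.*

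## 5 Experiment Design Against an Unknown Kernel

To first order, the transition at step $h$ affects $V^\pi/H$ through $\int\langle z(s'),\mu_h(ds')\rangle$, for a map $z$ with values in $Y_{\pi,h}$. An observed weight $\psi(\phi_h,s_{h+1})$ is unbiased for this integral, whatever $\mu_h$ is, provided that
$$\mathbb E_\omega[\phi_h\psi(\phi_h,s')]=z(s')\quad\text{for every }s'.$$
For a Markovian policy, $z(s')$ is always a multiple of $\phi_{\pi,h}$. With memory, its direction varies with $s'$.

Group the next states into cells on which $z$ is nearly constant. The probabilities of the cells form a partition $p$. On a cell where $z=y$, the unbiased weight of least second moment is
$$\psi(x)=\frac{\langle\Lambda_{\omega,h}(p_j)^{-1}y,x\rangle}{\langle p_j,x\rangle},\tag{5.1}$$
and it contributes $\|y\|^2_{\Lambda_{\omega,h}(p_j)^{-1}}$ to that moment. This explains Definition 4.2.

**Adapting to the Kernel Without Learning It.** There can be exponentially many cells, so we cannot afford to estimate $p$. Fixing one design for all $p$ would put the infimum before the supremum in Definition 4.2, which is not the order in Theorem 2.

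However, the second moment *averaged* over a distribution $\alpha$ on $\Pi$ is linear in $p$. By the minimax theorem, one randomized choice of design and weights controls this average for every $p$ at once. We then update $\alpha$ by exponential weights (Freund and Schapire, 1999), using the squared weights actually observed. This turns the bound on the average into a bound for every policy.

## 6 Conclusion

We have determined the design value that governs policy identification with memory in linear MDPs. Our lower bound takes the worst case over the continuation of the episode, so particular instances may be easier than $\gamma$ suggests. The factor $\log|\Pi|$ is shown to be necessary only in the minimax sense, and the lower-order term depends on $\lambda^\star$. It would also be interesting to know which kinds of memory admit efficient algorithms.

## References

- Al-Marjani, Tirinzoni, Kaufmann (2023). Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.
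- Amortila, Huang, Krishnamurthy, Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Blum, Furst, Kearns, Lipton (1993). Cryptographic primitives based on hard learning problems. CRYPTO.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT.
- Duan, Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- Fiez, Jain, Jamieson, Ratliff (2019). Sequential experimental design for transductive linear bandits. NeurIPS.
- Freund, Schapire (1999). Adaptive game playing using multiplicative weights. Games Econ. Behav.
- Hirshberg, Wager (2021). Augmented minimax linear estimation. Ann. Statist.
- Jiang, Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. ICML.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
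- Kearns, Mansour, Ng (1999). Approximate planning in large POMDPs via reusable trajectories. NeurIPS.
- Narang, Wagenmaker, Ratliff, Jamieson (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Uehara, Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. ICLR.
- Wagenmaker, Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. arXiv:2207.02575.
- Wagenmaker, Pacchiano (2023). Leveraging offline data in online reinforcement learning. ICML.
- Zhang, Jiang (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR.

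## A Technical Results

For a random vector $Z$ and $q\ge2$, let $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. Markov's inequality gives $\mathbb P(\|Z\|>e\|Z\|_{L^q})\le e^{-q}$. Real martingale differences satisfy (Rio, 2009)
$$\Big\|\sum_iD_i\Big\|_{L^q}^2\le(q-1)\sum_i\|D_i\|_{L^q}^2.\tag{A.1}$$

Suppose $\Lambda_{\omega_0,h}\succeq\lambda I$. If $\langle p,\cdot\rangle\ge0$ on $X_h$, then
$$\lambda\|p\|^2\le\mathbb E_{\omega_0}\langle p,\phi_h\rangle^2\le\|p\|\,\mathbb E_{\omega_0}\langle p,\phi_h\rangle.$$
Applying this to the members of a partition, and to $p=\mu_h(E)$ for measurable $E$, gives
$$\sum_j\|p_j\|\le\frac1\lambda,\qquad P_h(\cdot\mid s,a)\le\frac1\lambda\,\mathbb P_{\omega_0}(s_{h+1}\in\cdot).\tag{A.2}$$

### A.1 The Signed Model

To treat rewards and transitions together, add a symbol $\star$ and let $o$ range over $\mathcal S_{h+1}\cup\{\star\}$. Define the measures
$$\zeta_h=\delta_{s_{h+1}}+r_h\delta_\star,\qquad\nu_h=\mu_h+\theta_h\delta_\star.$$
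Then $\mathbb E[\zeta_h\mid\tau_h]=\langle\phi_h,\nu_h\rangle$.

Let $G_{\pi,h}(\tau_h,s')$ be the expected reward of $\pi$ in steps $h+1,\dots,H$, starting from $(\tau_h,s')$, and let $G_{\pi,h}(\tau_h,\star)=1$. Put
$$z_{\pi,h}(o)=\mathbb E_\pi[\phi_hG_{\pi,h}(\tau_h,o)]/H.$$
Then $z_{\pi,h}(o)\in Y_{\pi,h}$, because $G_{\pi,h}\in[0,H]$ and, for Markovian $\pi$, it does not depend on $\tau_h$.

A *batch* consists of $n$ independent episodes of a design $\omega_0$ with $\Lambda_{\omega_0,h}\succeq\lambda I$ for all $h$. From a batch, set
$$\Sigma_h=\sum_i\phi_h^i(\phi_h^i)^\top,\qquad\hat\nu_h=\Sigma_h^{-1}\sum_i\phi^i_h\zeta^i_h=:\hat\mu_h+\hat\theta_h\delta_\star.$$
Let $\hat{\mathbb E}_\pi$ integrate over histories using $\pi$ and the signed kernels $\langle\phi(s,a),\hat\mu_h\rangle$. Let $\hat V^\pi=\sum_h\langle\hat{\mathbb E}_\pi\phi_h,\hat\theta_h\rangle$.

In the analysis we replace $\hat\nu_h$ by $\nu_h$ whenever $\Sigma_h\not\succeq n\lambda I/2$. By the matrix Chernoff bound (Tropp, 2012), this changes the estimates with probability at most $dHe^{-n\lambda/8}$.

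Let $\mathcal F_h$ contain everything observed before the batch, together with the batch's episodes up to their actions at step $h$. Write
$$\mathrm{err}_h(z)=\int\langle z(o),(\hat\nu_h-\nu_h)(do)\rangle,\qquad\kappa=8\sqrt{q/(n\lambda^3)}.$$

**Lemma A.1.** *Suppose $2dH\kappa\le1$.*

1. *If $z$ is a bounded $\mathcal F_h$-measurable random function, then $\|\mathrm{err}_h(z)\|_{L^q}\le\kappa\sup_o\|z(o)\|_{L^q}$.*
2. *For a fixed $f(\tau_k)$ with $|f|\le1$, we have $\|\hat{\mathbb E}_\pi f-\mathbb E_\pi f\|_{L^q}\le2H\kappa$. This uses the conditioning of $\omega_0$ only at steps before $k$.*
3. *Let $\hat z_{\pi,h}(o)=\hat{\mathbb E}_\pi[\phi_hG_{\pi,h}(\tau_h,o)]/H$. Then*
$$\hat V^\pi-V^\pi=H\sum_h\mathrm{err}_h(\hat z_{\pi,h}),\qquad\|\hat z_{\pi,h}(o)-z_{\pi,h}(o)\|_{L^q}\le2dH\kappa,$$
*and $\|\hat V^\pi-V^\pi\|_{L^q}\le2H^2\kappa$.*

*Parts 2 and 3 also hold for the process started from any fixed history.*

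*Proof.* (1) On the $\mathcal F_h$-measurable event $\Sigma_h\succeq n\lambda I/2$, put $D_i=\int z(o)^\top\Sigma_h^{-1}\phi_h^i\,\zeta_h^i(do)$. Put $D_i=0$ off this event. The $D_i$ are independent given $\mathcal F_h$. On the event, their conditional means sum to $\int\langle z,d\nu_h\rangle$. Hence
$$\mathrm{err}_h(z)=\sum_i\big(D_i-\mathbb E[D_i\mid\mathcal F_h]\big),\qquad|D_i|\le\frac2{n\lambda}\big(\|z(s^i_{h+1})\|+\|z(\star)\|\big).$$
By (A.2), $\mathbb E\|z(s_{h+1}^i)\|^q\le\lambda^{-1}\sup_o\mathbb E\|z(o)\|^q$. Each centered term therefore has $L^q$ norm at most $8n^{-1}\lambda^{-3/2}\sup_o\|z(o)\|_{L^q}$. Apply (A.1).

(2) We use induction on $k$; for $k=1$ the error is zero. Let $f_h(\tau_h,s')$ be the true expectation of $f$ when $\pi$ continues from $(\tau_h,s')$. Replacing the true kernels by the signed ones, one step at a time, gives
$$\hat{\mathbb E}_\pi f-\mathbb E_\pi f=\sum_{h<k}\mathrm{err}_h(z_h),\qquad z_h(s')=\hat{\mathbb E}_\pi[\phi_hf_h(\tau_h,s')],\quad z_h(\star)=0.$$
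Each $z_h$ is $\mathcal F_h$-measurable. Applying the induction hypothesis to each coordinate gives $\|z_h(s')\|_{L^q}\le1+2dH\kappa\le2$. Part 1 completes the induction.

(3) Let $Q_h(\tau_h)$ be the true expected reward from step $h$ onward, with $Q_{H+1}=0$. Then
$$H\,\mathrm{err}_h(\hat z_{\pi,h})=\langle\hat{\mathbb E}_\pi\phi_h,\hat\theta_h\rangle+\hat{\mathbb E}_\pi Q_{h+1}-\hat{\mathbb E}_\pi Q_h,$$
which telescopes to the identity. The two bounds follow from Parts 2 and 1.

None of these arguments uses the starting point of $\pi$. ∎

### A.2 Constructing the Exploration Class

Let $B=4/\lambda^2$, and let $\Psi$ consist of the functions
$$\psi_{u,b}(x)=\frac{\langle u,x\rangle}{1+|\langle b,x\rangle|},\qquad\|u\|,\|b\|\le B.$$
Let $\mathcal G$ contain the coordinates of $x\psi(x)$ and $x\psi(x)^2$ for $\psi\in\Psi$, together with $\langle u,x\rangle$ and $|\langle u,x\rangle|$ for $\|u\|\le1$. In particular, it contains the entries of $xx^\top$. On the unit ball, these functions are bounded by $B^2$ and are $\mathrm{poly}(B)$-Lipschitz in $x$ and in their parameters.

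**Lemma A.2.** *For $\lambda,\eta\in(0,1)$, one can construct from the features a set $\mathcal W(\lambda,\eta)$ of Markovian policies, of log-size $\mathrm{poly}(d,H,1/\lambda,1/\eta)$, with the following property. If $\lambda\le\lambda^\star$, then for every design $\omega$ there is a mixture $\omega'$ over $\mathcal W(\lambda,\eta)$ with*
$$|\mathbb E_{\omega'}g(\phi_h)-\mathbb E_\omega g(\phi_h)|\le\eta\quad\text{for all }g\in\mathcal G\text{ and all }h.$$

*Proof.* Let $\mathcal G'$ be an $\eta/4$-net of $\mathcal G\cup-\mathcal G$ in the sup norm, closed under negation and of polynomial log-size. By the minimax theorem, it suffices to show the following. For every convex combination $R=\sum_hR_h(\phi_h)$ of the functions $g(\phi_h)$ with $g\in\mathcal G'$ and $h\le H$, some $\beta\in\mathcal W$ has $\mathbb E_\beta R\ge\mathbb E_\omega R-\eta/2$.

Sample $L$ terms from the combination and average them. For a polynomial $L$, Hoeffding's inequality over a net of the unit ball shows that some such average $R'$ satisfies $\sum_h\sup_x|R_h(x)-R_h'(x)|\le\eta/8$.

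The optimal $Q$-function for the reward $R'$ has the form $R_h'(\phi)+\langle w_h,\phi\rangle$, with $|\langle w_h,\cdot\rangle|\le B^2$ on $X_h$. Since $\lambda\le\lambda^\star$, this gives $\|w_h\|\le B^2/\sqrt\lambda$. Round each $w_h$ to an $\eta/(8H)$-net of the ball of that radius. The resulting greedy policy is $\eta/4$-optimal for $R'$, and hence $\eta/2$-optimal for $R$.

Let $\mathcal W$ contain the greedy policies for all $L$-term averages and all net points. ∎

**Lemma A.3.** *With probability at least $1-\delta$, in $C_1$ episodes one can find:*

- *a number $\lambda\in[\lambda^\star/(6H),\lambda^\star]$ and a design $\omega_0$ with $\Lambda_{\omega_0,h}\succeq\lambda I$ for all $h$;*
- *estimates $\tilde{\mathbb E}_\beta g(\phi_h)$, accurate to within $\eta:=\lambda^{3/2}/(80dH)$, for all $g\in\mathcal G$, all $h$ and all $\beta\in\Pi\cup\mathcal W(\lambda,\eta)$.*

*Proof.* Try $\lambda=1/2,1/4,\dots$ in turn, allowing each attempt failure probability $\lambda\delta/2$. An attempt proceeds through $h=1,\dots,H$.

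Suppose we have designs $\omega^k$ with $\Lambda_{\omega^k,k}\succeq H\lambda I$ for $k<h$. Their uniform mixture has covariance at least $\lambda I$ before step $h$. Lemma A.1(2), with $q$ large enough for a union bound, estimates $\Lambda_{\beta,h}$ to within $\lambda/2$ in operator norm for every $\beta\in\mathcal W(\lambda,\lambda/(2d))$. If some mixture has estimated least eigenvalue at least $2H\lambda$, call it $\omega^h$. Otherwise abandon the attempt.

By Lemma A.2, the attempt succeeds once $3H\lambda<\lambda^\star$. Let $\omega_0$ be the uniform mixture of the $\omega^h$ from the first successful attempt. The remaining estimates follow from Lemma A.1(2) and a union bound over a net of $\mathcal G$. ∎

## B Correctness and Sample Complexity of MEDEL

MEDEL first runs the procedure of Lemma A.3. We condition on its success, and extend $\tilde{\mathbb E}$ to mixtures by linearity. Set $q=\max\{2,\log(|\Pi|/\delta)\}$ and $M=4HB^2$. Let $n_0$ be the least $n\ge Mq$ satisfying
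$$4dH\kappa\le\eta,\qquad2B\sqrt{q/n}\le\eta,\qquad dHe^{-n\lambda/8}\le\delta.$$
It is polynomial in the same parameters as $C_1$.

### B.1 Grouping Next States

The estimates give $\tilde N_{\pi,h}(u)$ within $\eta$ of $N_{\pi,h}(u)$ for all unit vectors $u$. The set
$$\{y:\langle u,y\rangle\le\tilde N_{\pi,h}(u)+\eta\text{ for all unit }u\}$$
contains $Y_{\pi,h}$ and lies within distance $2\eta$ of it. Let $Y'_{\pi,h}$ be a finite $\eta$-net inside this set, and let $J_h=\prod_{\pi\in\Pi}Y'_{\pi,h}$.

Collect two batches of size $n_0$. Use the second to form the plug-in estimate $\tilde G_{\pi,h}$ of $G_{\pi,h}$, clipped to $[0,H]$. Use the first to form
$$\tilde z_{\pi,h}(o)=\hat{\mathbb E}_\pi[\phi_h\tilde G_{\pi,h}(\tau_h,o)]/H.$$
Apply Lemma A.1(2) conditionally on the second batch, and Lemma A.1(3) to $\tilde G_{\pi,h}$. With Minkowski's inequality, these give
$$\|\tilde z_{\pi,h}(o)-z_{\pi,h}(o)\|_{L^q}\le2dH\kappa+2H\kappa\le\eta.$$

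Let $y_{\pi,h}(o)$ be the point of $Y'_{\pi,h}$ nearest to $\tilde z_{\pi,h}(o)$. The *cell* of $o$ is $j_h(o)=(y_{\pi,h}(o))_{\pi\in\Pi}\in J_h$. Since $z_{\pi,h}(o)$ is within $\eta$ of the net,
$$\|y_{\pi,h}(o)-z_{\pi,h}(o)\|_{L^q}\le3\eta.\tag{B.1}$$

### B.2 The Design Game

A *plan* $\xi$ consists of a mixture $\omega$ over $\mathcal W(\lambda,\eta)$ and weights $\psi_{\pi,h,j}\in\Psi$ such that
$$\big\|\tilde{\mathbb E}_\omega[\phi_h\psi_{\pi,h,j}(\phi_h)]-j_\pi\big\|\le4d\eta\quad\text{for all }\pi,\ h\text{ and }j\in J_h.\tag{B.2}$$

Let $\mathcal P$ be the set of tuples $p=(p^h)$, where $p^h$ is a partition of $X_h$ indexed by $J_h$. It is convex, and compact by (A.2). Define
$$\tilde W(\xi,\pi,p)=\sum_h\sum_{j\in J_h}\big\langle p_j^h,\tilde{\mathbb E}_\omega[\phi_h\psi_{\pi,h,j}(\phi_h)^2]\big\rangle,\qquad\tilde\gamma=\sup_{p\in\mathcal P}\inf_\xi\max_\pi\tilde W(\xi,\pi,p).$$
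Both are determined by the learner's estimates. Let $W\ge0$ be the same expression with true expectations. By (A.2), $|W-\tilde W|\le H\sqrt d\,\eta/\lambda\le1$.

**Lemma B.1.** *We have $\tilde\gamma\le12\gamma(\Pi)+2$. For every distribution $\alpha$ on $\Pi$, there is a finitely supported distribution $\mathcal D_\alpha$ on plans with*
$$\mathbb E_{\xi\sim\mathcal D_\alpha}\mathbb E_{\pi\sim\alpha}\tilde W(\xi,\pi,p)\le\tilde\gamma+1\quad\text{for all }p\in\mathcal P.$$

*Proof.* Fix $p\in\mathcal P$. At each step, (A.2) lets us choose $c_j>0$ with $c_j\ge\lambda\|p_j^h\|$ and $\sum_jc_j=2$. Then $\bar p_j^h=(p_j^h+c_j\mathbf 1_h)/3$ is a positive partition, and $\langle p_j^h,\cdot\rangle\le3\langle\bar p_j^h,\cdot\rangle$ on $X_h$.

Take a design of value at most $2\gamma(\Pi)$ for $\bar p$, and mix it equally with $\omega_0$. The resulting design $\omega$ satisfies $\sum_h\Gamma_h(\pi,\omega;\bar p^h)\le4\gamma(\Pi)$ for every $\pi$.

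For each $(\pi,h,j)$, choose $y\in Y_{\pi,h}$ within $2\eta$ of $j_\pi$, and define $\psi_{\pi,h,j}$ by (5.1) with $\bar p^h_j$. Writing $\psi$ for $\psi_{\pi,h,j}(\phi_h)$,
$$\mathbb E_\omega[\phi_h\psi]=y,\qquad\mathbb E_\omega[\langle p^h_j,\phi_h\rangle\psi^2]\le3\|y\|^2_{\Lambda_{\omega,h}(\bar p^h_j)^{-1}}.$$
This weight equals $\psi_{u,b}$ on $X_h$, where
$$b=p_j^h/c_j,\qquad u=\Big(\mathbb E_\omega\frac{\phi_h\phi_h^\top}{1+\langle b,\phi_h\rangle}\Big)^{-1}y.$$
Here $\|b\|\le1/\lambda$, the matrix being inverted is at least $\lambda^2I/4$, and $\|y\|\le1$. The weight therefore lies in $\Psi$.

Now replace $\omega$ by the mixture from Lemma A.2, and true expectations by their estimates. Each coordinate of each moment changes by at most $2\eta$. Hence (B.2) holds, and $\tilde W\le12\gamma(\Pi)+2$ for every $\pi$. This proves the first claim.

By compactness of $\mathcal P$, there is a finite set of plans such that every $p$ has one with $\max_\pi\tilde W<\tilde\gamma+1$. Apply the minimax theorem to mixtures of these plans against $p\in\mathcal P$, with the bilinear payoff $\mathbb E_\xi\mathbb E_{\pi\sim\alpha}\tilde W$. ∎

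### B.3 The Full Algorithm and Its Analysis

Let $v=4(\tilde\gamma+2)$. Since $\tilde\gamma\ge-1$ and $\gamma(\Pi)\ge1$, we have $4\le v\le64\gamma(\Pi)$. Set
$$T=n_0+\lceil36H^2vq/\epsilon^2\rceil.$$
For $t=1,\dots,T$, MEDEL does the following.

1. Set $\alpha_t(\pi)\propto\exp\big(\sum_{t'<t}U_{t'}(\pi)/M\big)$.
2. Draw a plan $(\omega_t,\psi^t)$ from $\mathcal D_{\alpha_t}$ and play one episode of $\omega_t$.
3. Record $Z_{t,h}^\pi=\int\psi^t_{\pi,h,j_h(o)}(\phi_h^t)\,\zeta_h^t(do)$ and $U_t(\pi)=\sum_h(Z^\pi_{t,h})^2$.

Define $\bar z_{\pi,h}(o)=\frac1T\sum_t\phi_h^t\,\psi^t_{\pi,h,j_h(o)}(\phi_h^t)$. Finally, MEDEL collects a fresh batch of size $T$, forms $\hat\nu_h$ and $\hat V^\pi$ from it, and outputs
$$\check V^\pi=\hat V^\pi+H\sum_h\Big(\frac1T\sum_tZ^\pi_{t,h}-\int\langle\bar z_{\pi,h},d\hat\nu_h\rangle\Big).$$

*Proof of Theorem 1.* Let $\bar Z^\pi_{t,h}$ be the conditional mean of $Z^\pi_{t,h}$ given everything up to the action $a_h^t$. Then $\frac1T\sum_t\bar Z_{t,h}^\pi=\int\langle\bar z_{\pi,h},d\nu_h\rangle$. By Lemma A.1(3),
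$$\frac{\check V^\pi-V^\pi}H=\underbrace{\frac1T\sum_{t,h}(Z_{t,h}^\pi-\bar Z_{t,h}^\pi)}_{(a)}+\underbrace{\sum_h\mathrm{err}_h(\hat z_{\pi,h}-\bar z_{\pi,h})}_{(b)}.$$

**Bounding the second moments.** Let $p^h_j=\frac12\nu_h(\{o:j_h(o)=j\})$, and add $\frac12(\mathbf 1_h-\theta_h)$ to one of these vectors. This defines an element $p\in\mathcal P$, unknown to the learner.

Since $\zeta_h$ has mass at most 2, Cauchy–Schwarz bounds the mean of $U_t(\pi)$ under a plan $\xi$ by $4W(\xi,\pi,p)$. By Lemma B.1, the mean of $\sum_\pi\alpha_t(\pi)U_t(\pi)$, given the earlier episodes, is at most $v$.

We have $|Z^\pi_{t,h}|\le2B$, so $U_t(\pi)\le M$. Using $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\sum_\pi\exp\Big(\sum_{t\le T}U_t(\pi)/M\Big)\le|\Pi|(1+2v/M)^T\le|\Pi|e^{2vT/M}.$$
With probability at least $1-\delta$, every $\pi$ therefore satisfies $\sum_tU_t(\pi)\le2vT+Mq\le3vT$.

**Bounding (a).** Let $\vartheta=\pm\sqrt{q/(vT)}$. Since $T\ge Mq$ and $v\ge4$, we have $|\vartheta Z^\pi_{t,h}|\le1/2$. The inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, shows that
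$$\exp\Big(\sum\big[\vartheta(Z^\pi_{t,h}-\bar Z^\pi_{t,h})-\vartheta^2(Z^\pi_{t,h})^2\big]\Big)$$
is a supermartingale when the pairs $(t,h)$ are taken in time order. Take a union bound over both signs and all $\pi$. Outside a further event of probability $2\delta$,
$$|(a)|\le\frac{3vT|\vartheta|+q/|\vartheta|}T=4\sqrt{vq/T}.$$

**Bounding (b).** Fix $o$. By (B.2), each summand of $\bar z_{\pi,h}(o)$ has conditional mean within $5d\eta$ of $y_{\pi,h}(o)$. It has norm at most $B$. Applying (A.1) to each coordinate gives
$$\|\bar z_{\pi,h}(o)-y_{\pi,h}(o)\|_{L^q}\le5d\eta+2dB\sqrt{q/T}\le6d\eta.$$
With (B.1) and Lemma A.1(3), this gives $\|\hat z_{\pi,h}(o)-\bar z_{\pi,h}(o)\|_{L^q}\le10d\eta$.

The function $\bar z_{\pi,h}$ is determined before the last batch, so Lemma A.1(1) applies:
$$\|(b)\|_{L^q}\le H\cdot8\sqrt{q/(T\lambda^3)}\cdot10d\eta=\sqrt{q/T}.$$
Hence $|(b)|\le e\sqrt{q/T}$ for all $\pi$, with probability at least $1-\delta$.

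**Conclusion.** On these events, $|\check V^\pi-V^\pi|\le6H\sqrt{vq/T}\le\epsilon$. Including Lemma A.3 and the conditioning of the three batches, the failure probability is at most $8\delta$. After Lemma A.3, the algorithm uses $2n_0+2T$ episodes. Replacing $\delta$ by $\delta/8$ proves the theorem. ∎

*Proof of Corollary 1.* Let $\epsilon_\ell=H2^{-\ell}$. In epoch $\ell=0,\dots,\iota-1$, evaluate the active set $\Pi_\ell$ to accuracy $\epsilon_\ell/8$ with failure probability $\delta/\iota$. Remove the policies whose estimates are more than $\epsilon_\ell/4$ below the largest. Stop early if only one remains.

By induction, the best policies survive and every policy in $\Pi_\ell$ has gap at most $\epsilon_\ell$. Any final survivor is therefore $\epsilon$-optimal. If epoch $\ell$ is run, then $\max\{\Delta_\pi,\Delta_{\min},\epsilon\}\le\epsilon_\ell$ for every $\pi\in\Pi_\ell$. So $\gamma(\Pi_\ell)/\epsilon_\ell^2$ is at most the sup–inf–max in the statement. Sum Theorem 1 over the epochs. ∎

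## C Interpreting the Complexity

*Proof of Proposition 4.* The support function of $Y_{\pi,h}$ is $N_{\pi,h}$, so Cauchy–Schwarz gives
$$\Gamma_h(\pi,\omega;p)=\sup_{(u_j)}\frac{\big(\sum_jN_{\pi,h}(u_j)\big)^2}{\mathbb E_\omega\sum_j\langle u_j,\phi_h\rangle^2/\langle p_j,\phi_h\rangle}.\tag{C.1}$$
Taking $u_j=p_j$ shows that $\Gamma_h\ge1$.

The denominator is at least $\mathbb E_\omega(\sum_j|\langle u_j,\phi_h\rangle|)^2$. Consequently, $\Gamma_h\le\mathbb E_\omega w(\phi_h)^2$ for any $w\ge0$ such that
$$N_{\pi,h}(u)\le\mathbb E_\omega\big[w(\phi_h)|\langle u,\phi_h\rangle|\big]\quad\text{for all }u.$$

Write $\Lambda=\Lambda_{\omega,h}$. If it is singular, use the pseudo-inverse whenever the bound in question is finite. The identity $\langle u,x\rangle=\mathbb E_\omega[(x^\top\Lambda^{-1}\phi_h)\langle u,\phi_h\rangle]$ justifies the last two of the following choices of $w$.

- The density ratio gives $1+\chi^2$.
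- The choice $w(x)=\mathbb E_\pi|\phi_h^\top\Lambda^{-1}x|$ gives $\mathbb E_\pi\|\phi_h\|^2_{\Lambda^{-1}}$, by Jensen's inequality.
- For Markovian $\pi$, the choice $w(x)=|\phi_{\pi,h}^\top\Lambda^{-1}x|$ gives $\|\phi_{\pi,h}\|^2_{\Lambda^{-1}}$. For standard basis features it coincides with the previous choice, so it is valid for every $\pi$.

Equality for the trivial partition holds because $\phi_{\pi,h}\in Y_{\pi,h}$.

The last claim follows from the Kiefer–Wolfowitz argument. Maximize $\sum_h\log\det\Lambda_{\omega,h}$ over mixtures of $\Pi$ and one nonsingular design. The derivative toward each $\pi$ is nonpositive, which gives $\sum_h\mathbb E_\pi\|\phi_h\|^2_{\Lambda_{\omega,h}^{-1}}\le dH$. ∎

## D Lower Bounds

We use the standard inequality $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$. Action sets are padded with duplicates where needed.

### D.1 Proof of Theorem 2

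**Construction.** For small $u=(u_j)$, let $\mathcal M_u$ follow $\mathcal M$ through the action at step $h$, with zero rewards. It then moves to a new state $(j,\sigma)$, where $\sigma=\pm1$, with probability
$$\tfrac12\langle p_j+\sigma u_j,\phi_h\rangle.$$
In each new state the features $e_1,\dots,e_d$ are available. Feature $e_1$ pays 1 and the others pay 0.

The class $\Pi$ contains a policy for each $\pi\in\Pi_0$ and each sign function $g(x,j)$ that equals $+1$ when $x$ is outside the support of $\phi_h$ under $\pi$. This policy follows $\pi$, then plays $e_1$ if $\sigma=g(\phi_h,j)$ and $e_2$ otherwise. The uniform design on $\{e_1,e_2\}$ shows that $\gamma_{h+1}(\Pi)\le2$.

The value of this policy in $\mathcal M_u$ is
$$\frac12+\frac12\sum_j\mathbb E_\pi\big[g(\phi_h,j)\langle u_j,\phi_h\rangle\big].$$
Suppose $\sum_jN_{\pi,h}(u_j)=4\epsilon$ for some $\pi\in\Pi_0$. Then the best value is at least $\frac12+2\epsilon$ in both $\mathcal M_u$ and $\mathcal M_{-u}$. A policy's values in these two MDPs sum to 1, so no policy is $\epsilon$-optimal in both.

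**Choosing the perturbation.** Run the learner on $\mathcal M_0$ for exactly $K$ episodes, truncating or padding as necessary. Since $X_h$ is finite, the average law of $\phi_h$ is that of a design $\omega$. Fix a design $\omega_0$ with $\Lambda_{\omega_0,h}\succeq\lambda I$ for some $\lambda>0$, and let $\bar\omega=(\omega+\omega_0)/2$.

By (C.1), there are $\pi\in\Pi_0$ and $u$ with
$$\sum_jN_{\pi,h}(u_j)=4\epsilon,\qquad\mathbb E_{\bar\omega}\sum_j\frac{\langle u_j,\phi_h\rangle^2}{\langle p_j,\phi_h\rangle}\le\frac{16\epsilon^2}{\gamma^\circ}.$$
Since $\gamma^\circ\ge1$, this implies $\|u_j\|^2\le32\epsilon^2/\lambda$. For $\epsilon\le\epsilon_0$, with $\epsilon_0$ depending only on $\lambda$ and $p$, we get $|\langle u_j,x\rangle|\le\langle p_j,x\rangle/2$ on $X_h$. Thus $\mathcal M_{\pm u}$ are valid linear MDPs.

**Change of measure.** At feature $x$, the divergence of the transition in $\mathcal M_0$ from that in $\mathcal M_{\pm u}$ is
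$$-\frac12\sum_j\langle p_j,x\rangle\log\Big(1-\frac{\langle u_j,x\rangle^2}{\langle p_j,x\rangle^2}\Big)\le\sum_j\frac{\langle u_j,x\rangle^2}{\langle p_j,x\rangle}.$$
By the chain rule, the total divergence is at most $32K\epsilon^2/\gamma^\circ$.

Let $E_\pm$ be the event that the learner stops within $K$ episodes and its output is not $\epsilon$-optimal in $\mathcal M_{\pm u}$. Under $\mathcal M_0$, one of these events has probability at least $1/4$. Under the corresponding $\mathcal M_{\pm u}$, it has probability at most $\delta$. Hence $32K\epsilon^2/\gamma^\circ\ge\frac14\log\frac1{16\delta}$, which implies the claim. ∎

### D.2 Proof of Proposition 3

We apply Theorem 2 with $h=1$ and every listed feature available in $s_1$. Dividing the features by $\sqrt2$ puts them in the unit ball and changes none of the design values.

**(1)** Take the features $(1,\pm e_i)$ for $i\le d-1$. Let $\pi_i$ play $(1,\pm e_i)$ with a uniform sign. All the $\pi_i$ have expected feature $(1,0)$, so $\rho_1=1$.

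Any design gives some pair $(1,\pm e_i)$ mass at most $1/(d-1)$. The trivial partition and $u=(0,e_i)$ in (C.1) give $\gamma^\circ\ge d-1$. The class from Theorem 2 has four policies for each $i$. Each remembers only its sign, and $\rho_2\le2$.

**(2)** Let $d=m+m^2$ with $m\ge2$. Write a feature as $(x,y^1,\dots,y^m)$, with all blocks in $\mathbb R^m$.

- Policy $\pi_k$ plays $x=(1,\dots,1)/m$, takes $y^k$ uniform on $\{\pm1/m\}^m$, and sets the other blocks to zero.
- Design $\omega$ draws $i$ uniformly and plays $x=e_i$ and $y^k=\pm e_i/\sqrt m$ for every $k$, with independent uniform signs.

Let $X_1$ be the union of these supports. The covariance of $\omega$ is $\mathrm{diag}(I/m,I/m^2)$, which dominates that of every $\pi_k$. At step 2, let $\omega$ be uniform on $\{e_1,e_2\}$.

Take the linear functionals $p_i=\frac12(x_i+\frac1m\sum_lx_l)$ and $u_i=y_i^k$. For $\pi_k$, the numerator of (C.1) is 1. The sum $\sum_iu_i^2/p_i$ equals 1 on the support of $\pi_k$ and vanishes on the supports of the other policies. It is at most $2/m$ on the support of $\omega$.

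Any design gives the support of some $\pi_k$ mass at most $1/m$. For that $k$ the denominator is at most $3/m$, so $\gamma^\circ\ge m/3$. ∎

### D.3 Proof of Proposition 5

We adapt the waiting-state construction of Domingues et al. (2021). The features are the standard basis vectors, named *wait*, *good*, *bad* and $1,\dots,d-3$.

In the initial state all features are available, and *wait* preserves that state. A numbered feature leads to a uniform state $\sigma\in\{\pm1\}^k$. The features *good* and *bad* lead to states of the same names, and they are the only features available outside the initial state. Playing *good* pays 1 at steps after $H/2$, and all other rewards are zero.

A *slot* is a pair $(h,i)$ with $h\le H/2$ and $i\le d-3$. Policy $(h,i,l)$ waits until step $h$ and plays $i$. It then plays *good* forever if $\sigma_l=1$, and *bad* forever otherwise. In instance $(h,i,l)$, the coordinate $\sigma_l$ has mean $t=8\epsilon/H$ in slot $(h,i)$. The matching policy then beats all others by $2\epsilon$.

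Run the learner for $K$ episodes on the unperturbed MDP, with law $\mathbb P_0$. Each episode samples at most one slot. By averaging, some slot has expected sample count at most $2K/m$ and contains the output with probability at most $2/m$.

Let $n=\lfloor16K/m\rfloor$. Let $E$ be the event that this slot is sampled at most $n$ times and does not contain the output. Then $\mathbb P_0(E)\ge3/4$, while $E$ has probability at most $\delta$ in each of the slot's $k$ instances. The event depends on the slot only through its first $n$ samples.

Each sample has KL divergence at most $t^2$, so $nt^2\ge\frac34\log\frac1\delta-\log2$.

For the first $n$ samples, the uniform mixture of the $k$ instances has chi-square divergence $((1+t^2)^n-1)/k$ from $\mathbb P_0$. The total variation distance is at least $0.65$, so this divergence is at least 1. Hence $nt^2\ge\log(1+k)$.

Together, these bounds give $K=\Omega(m\log(k/\delta)/t^2)$. ∎

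### D.4 Proof of Theorem 6

**Construction.** Take $k^c$ vectors $x_i\in\{\pm k^{-1/2}\}^k$ with pairwise inner products in $[-\frac12,\frac12]$. For large $k$, a random choice works with high probability. The actions are the $x_i$ and the vectors $\pm e_l/2$. Action $x$ has feature $(1,x)/\sqrt2$ in every state, so $\lambda^\star\ge1/(8k)$.

An instance is specified by an index $i^\star$ and a secret $w\in\mathbb F_2^k$. Action $x$ leads to a state $(a,b)\in\mathbb F_2^k\times\mathbb F_2$, where $a$ is uniform and
$$\mathbb P(b=\langle a,w\rangle\mid a)=\tfrac12(1+\langle x,x_{i^\star}\rangle).$$
Let $H=4k+1$. The only reward is $\frac12+\langle x,e_1\rangle$, paid at step $H$. This is a linear MDP.

Policy $\pi_i$ plays $x_i$ for $4k$ steps and reads the resulting states as linear equations in $w$. It then plays $e_1/2$ if they are consistent, and $-e_1/2$ otherwise. Thus $V^{\pi_{i^\star}}=1$.

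For $i\ne i^\star$, any fixed candidate solution satisfies each equation with probability at most $3/4$. Hence $V^{\pi_i}\le2^k(3/4)^{4k}=o(1)$, and a successful learner must output $\pi_{i^\star}$.

**Reduction.** Given samples that are either LPN or uniform, choose $i^\star$ uniformly. Simulate the learner for at most $K=|\Pi|/(4H)$ episodes, within its time bound.

When it plays $x\ne x_{i^\star}$, take a fresh sample and flip its label with probability $\frac12-\langle x,x_{i^\star}\rangle\in[0,1]$. Answer "LPN" as soon as the learner plays $x_{i^\star}$ or outputs $\pi_{i^\star}$. If neither happens, answer "uniform".

An LPN label has bias $1/2$, and the flip multiplies this by $2\langle x,x_{i^\star}\rangle$. With LPN samples the simulation is therefore faithful, and we answer "LPN" with probability at least $2/3$.

With uniform samples, the simulated observations are independent of $i^\star$. We then answer "LPN" with probability at most $(KH+1)/|\Pi|=1/4+o(1)$. This contradicts the assumption. ∎
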